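\documentclass[a4paper,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem*{notation}{Notation}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathcal P}
\newcommand{\PPbar}{\overline{\mathcal P}}
\newcommand{\cc}[1]{\mathcal{#1}}
\newcommand{\inn}{\operatorname{in}}
\newcommand{\out}{\operatorname{out}}

\title{Walraswap without fixed points: a short proof of the fundamental theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yuhjtman's fundamental theorem of Walraswap concerns finitely many trade orders,
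given by continuous pairwise supply functions with weak gross substitutability, and
finitely many external automated market makers (AMMs), given by increasing, bounded,
strictly concave swap functions. If these strongly connect the tokens, then some
positive price vector settles all the orders and, after prescribed external swaps,
leaves an explicit nonnegative surplus of each token. The original proof uses
Brouwer's fixed point theorem. We give a short, self-contained proof of the full
statement, in which the price vector is found by minimizing one coordinate over a
compact subset of the simplex. The argument also covers Yuhjtman's extension to
non-differentiable swap functions.
\end{abstract}

\section{Introduction}

A batch exchange collects orders on many tokens and settles them at a single price
vector. SPEEDEX \cite{Speedex} obtains this vector as an approximate Walrasian
equilibrium, and Ramseyer, Goyal, Goel and Mazi\`eres \cite{Augmenting} studied how
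automated market makers (AMMs) can take part in such a batch. Yuhjtman
\cite{Walraswap} considered AMMs that remain outside the exchange and keep their own
prices and fees. The main result of that paper, the fundamental theorem of Walraswap
\cite[Theorem 6.4]{Walraswap}, assumes continuous pairwise orders with weak gross
substitutability (WGS), bounded strictly concave swap functions, and a connectivity
condition. It shows that a batch can then draw on the external AMMs without running
a deficit in any token.

The proof in \cite{Walraswap} replaces each AMM by a virtual agent, validates these
agents through a classification of pairwise supply functions, and applies Brouwer's
theorem to an auxiliary self-map of the simplex. It does not use the WGS hypothesis
on the orders. How much work does this hypothesis save? We show that it reduces the
search for prices to the following rule, applied to the orders and virtual agents:

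\medskip
\emph{Among the points of the closed price simplex at which none of the tokens
$2,\dots,n$ has a positive net value on sale, take one where token $1$ is cheapest.}
\medskip

Two observations make the rule work.

\medskip
(a) The set of candidates is compact, and it contains the vertex at which the tokens
$2,\dots,n$ are free.

(b) If a candidate does not clear the market, some token other than $1$ is in excess
demand. Raising its price slightly and renormalizing gives a better candidate.
\medskip

The only existence principle involved is that a continuous function on a nonempty
compact set has a minimum. No result of \cite{Walraswap} or of equilibrium theory is
assumed.

That WGS can replace a fixed point theorem has been known since Kuga \cite{Kuga} and
Greenberg \cite{Greenberg}, and raising one price as in (b) is a standard move. The
model and the virtual agents are Yuhjtman's. Our contribution is the short proof
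obtained by running this move on traded values over the closed simplex, where (a)
removes any need for price bounds or a limiting process. Precise attributions are
given at the end of Section \ref{sec:existence} and in Remark \ref{rem:comparison}.

\subsection{Paper structure and by-products}

Section \ref{sec:values} recalls the trade orders and isolates the properties of
their traded values that we need. Section \ref{sec:existence} proves that the rule
above clears the market. Section \ref{sec:amms} treats the external AMMs, and Section
\ref{sec:batch} states and proves the fundamental theorem (Theorem \ref{thm:main}).
The optimality of the prescribed swaps at the chosen prices comes as a by-product
(Remark \ref{rem:optimal}). Appendix \ref{app:nonsmooth} extends the proof, by means
of one lemma, to the non-differentiable AMM functions of
\cite[Appendix A]{Walraswap}.

\begin{notation} $ $

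\noindent $\bullet$ There are $n\ge2$ tokens, indexed by $I_n=\{1,\dots,n\}$. The
standard basis of $\R^n$ is $e_1,\dots,e_n$.

\noindent $\bullet$ $\PP_n=(\R_{>0})^n$, $\PPbar_n=(\R_{\ge0})^n$, and
$\Delta=\{p\in\PPbar_n:\sum_i p_i=1\}$.

\noindent $\bullet$ Vectors are compared coordinate by coordinate.
\end{notation}

\section{Trade orders and value functions}\label{sec:values}

We begin with the orders of \cite[Definitions 2.1, 4.1 and 6.1]{Walraswap}. The
number $\varphi_i(p)$ below is the net amount of token $i$ that an order sells at
prices $p$, and $\psi_i(p)$ is the value of that amount.

\begin{Definition}[Admissible trade order]\label{def:order}
A \emph{supply function} is a continuous map $\varphi:\PP_n\to\R^n$, homogeneous of
degree $0$ and with coordinates bounded above, such that $p\cdot\varphi(p)=0$ and the
functions $\psi_i(p)=p_i\varphi_i(p)$ extend continuously to $\PPbar_n$. It is an
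\emph{admissible trade order} if it depends on only two of the prices and satisfies
WGS, which means that $\varphi_i(q)\le\varphi_i(p)$ whenever $p\le q$ and $p_i=q_i$.
\end{Definition}

We shall work with $\psi$ rather than with $\varphi$.

\begin{Definition}[Value function]\label{def:value}
A \emph{value function} is a continuous map $\psi:\PPbar_n\to\R^n$ such that

\medskip
(V1) $\psi(\lambda p)=\lambda\psi(p)$ for all $\lambda>0$.

(V2) $\sum_i\psi_i(p)=0$.

(V3) $\psi_i(q)\le\psi_i(p)$ whenever $p\le q$ and $p_i=q_i$.
\medskip

\noindent It \emph{connects $i\to j$} if $\psi_i(p)<0$ for all $p\in\PPbar_n$ with
$p_i=0<p_j$.
\end{Definition}

The map $\psi$ of an admissible trade order is a value function. Indeed, (V1)--(V3)
hold on $\PP_n$ by Definition \ref{def:order}. They pass to $\PPbar_n$ on adding
$\varepsilon$ to every coordinate of $p$ and $q$ and letting
$\varepsilon\downarrow0$. As in \cite[Definition 3.1]{Walraswap}, an order is said to
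connect $i\to j$ when its value function does.

A finite sum of value functions is a value function. Also, (V1) gives $\psi(0)=0$, so
(V3) applied to $0\le p$ yields
\begin{equation}\label{eq:free}
 p_i=0\quad\Longrightarrow\quad\psi_i(p)\le0.
\end{equation}

\section{Existence of a zero}\label{sec:existence}

The following lemma takes the place of Brouwer's theorem.

\begin{Lemma}\label{lem:zero}
Every value function $\psi$ vanishes at some point of $\Delta$.
\end{Lemma}

\begin{proof}
The set
\[
 K=\{p\in\Delta:\ \psi_i(p)\le0\ \text{ for } i=2,\dots,n\}
\]
is compact, and $e_1\in K$ by \eqref{eq:free}. Choose $p\in K$ with $p_1$ minimal,
and suppose that $\psi(p)\ne0$. By (V2), we have $\psi_k(p)<0$ for some $k\ge2$, and
$\psi_1(p)>0$. The latter forces $p_1>0$ by \eqref{eq:free}.

Let $q=p+\varepsilon e_k$, with $\varepsilon>0$ so small that $\psi_k(q)<0$. For
$i\ne1,k$, (V3) gives $\psi_i(q)\le\psi_i(p)\le0$. Hence $q/(1+\varepsilon)\in K$ by
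(V1). Its first coordinate is $p_1/(1+\varepsilon)<p_1$, a contradiction.
\end{proof}

\medskip
\noindent{\bf Relation to earlier existence proofs}
\medskip

Without an assumption such as WGS, the classical existence theorem for equilibrium
prices is equivalent to Brouwer's theorem \cite{Uzawa}. Lemma \ref{lem:zero} uses WGS
through (V3). It therefore does not reprove the auxiliary result
\cite[Theorem 3.4]{Walraswap}, which allows supply functions without WGS. The
fundamental theorem does not need that generality.

Convex programming gives existence for linear utilities \cite{Devanur}. Its extension
to pairwise WGS agents in \cite{Augmenting} appeals to Kakutani's theorem. The
program in \cite[Section 7]{Walraswap} identifies equilibria with the zeros of an
objective function, but gives no separate proof that a zero exists.

Lemma \ref{lem:zero} belongs instead to the tradition of \cite{Kuga} and
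\cite{Greenberg}. The points of $K$ are subsolutions of the last $n-1$ market
equations, and taking an extremal subsolution is the idea of Perron's method.
Galichon, Samuelson and Vernet \cite{GSV} record that, under continuity and WGS, a
subsolution which is not a solution can be raised. They also note that passing from
amounts to values preserves substitutability and turns Walras's law into (V2)
\cite[Properties 3 and 9]{GSV}. See \cite{CCGW} for a monotone iterative approach to
related systems. We claim no priority for the lemma as a fact about WGS economies,
and we have not been able to compare its proof with the full texts of \cite{Kuga},
\cite{Greenberg} and \cite{CCGW}.

The brevity of the proof comes from its domain. Kuga works with amounts at strictly
positive prices, under a condition of infinite demand at the boundary. As he points
out, allowing zero prices would trivialize the problem. (If a WGS supply function
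extends continuously to $\PPbar_n\setminus\{0\}$, then
$\varphi_i(p)\le\varphi_i(p_ie_i)=0$ for all $i$ and all $p\in\PP_n$, so
$\varphi=0$.) On positive prices, an extremal argument has to produce a first
subsolution and keep the prices away from the boundary. Values, unlike amounts,
extend to all of $\Delta$, and there both tasks disappear. We check positivity only
afterwards, at the single point that the lemma provides.

\section{External AMMs and their value functions}\label{sec:amms}

An external AMM $c$ accepts a token $\inn(c)$ and pays out a different token
$\out(c)$. In exchange for $x$ units of the former it returns $f_c(x)$ units of the
latter, where $f_c$ is of the following kind \cite[Definition 5.1]{Walraswap}.

\begin{Definition}\label{def:amm}
An \emph{AMM function} is a bounded, increasing, continuously differentiable map
$f:\R_{\ge0}\to\R_{\ge0}$ with $f(0)=0$, $f\not\equiv0$, and $f'$ strictly
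decreasing.
\end{Definition}

Since $f$ is increasing and bounded, $f'$ decreases from $f'(0)>0$ to the limit $0$.
Define the \emph{input} $h$ and the \emph{surplus} $s$ at the price ratio $r>0$ by
\[
 h(r)=\begin{cases}(f')^{-1}(r)&\text{if } r<f'(0),\\ 0&\text{if } r\ge f'(0),\end{cases}
 \qquad\qquad
 s(r)=\frac{f(h(r))}{r}-h(r).
\]
The input has two properties.

\medskip
(H1) $h$ is continuous and nonincreasing, and $h(r)>0$ if and only if $r<f'(0)$.

(H2) $h(r)$ is the unique maximizer of $f(x)-rx$ over $x\ge0$.
\medskip

\noindent The first is clear from the definition. The second holds because $f'(x)-r$
is positive for $x<h(r)$ and negative for $x>h(r)$. The maximum in (H2) equals
$r\,s(r)$, while $x=0$ gives the value $0$. Therefore
\begin{equation}\label{eq:surplus}
 s(r)\ge0,\qquad\text{and}\qquad s(r)>0\iff h(r)>0\iff r<f'(0).
\end{equation}

For an AMM $c$, we write $h_c$ and $s_c$ for the input and surplus of $f_c$.

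\begin{Proposition}\label{prop:amm}
Let $c$ be an external AMM with $\inn(c)=i$ and $\out(c)=j$. Then
\[
 \psi^c(p)=p_j\,f_c\bigl(h_c(p_i/p_j)\bigr)\,(e_j-e_i)\qquad(p\in\PP_n)
\]
extends to a value function that connects $i\to j$.
\end{Proposition}

\begin{proof}
By (H1), the bounded nonnegative function $G=f_c\circ h_c$ is continuous and
nonincreasing. By \eqref{eq:surplus}, $G(r)\ge r\,s_c(r)>0$ for small $r$. So $G$
extends continuously to $\R_{\ge0}$, with $G(0)>0$. For $p\in\PPbar_n$ put
\[
 \psi^c(p)=v(p)\,(e_j-e_i),\qquad
 v(p)=\begin{cases}p_j\,G(p_i/p_j)&\text{if } p_j>0,\\ 0&\text{if } p_j=0.\end{cases}
\]
The function $v$ is continuous where $p_j>0$, and also where $p_j=0$ because
$0\le v(p)\le G(0)p_j$. Conditions (V1) and (V2) are evident. Condition (V3) holds
because $v$ is nonincreasing in $p_i$, nondecreasing in $p_j$, and independent of the
other prices. Finally, if $p_i=0<p_j$, then $\psi^c_i(p)=-G(0)p_j<0$.
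\end{proof}

\section{Clearing a batch with external AMMs}\label{sec:batch}

Let $\cc O$ be a finite set of admissible trade orders and $\cc C$ a finite set of
external AMMs.

\begin{Definition}\label{def:graph}
Draw an edge $i\to j$ on the vertex set $I_n$ if some order in $\cc O$ connects
$i\to j$, or if some $c\in\cc C$ has $\inn(c)=i$ and $\out(c)=j$. The pair
$(\cc O,\cc C)$ \emph{connects indices} if this directed graph is strongly connected.
\end{Definition}

\noindent{\bf Notation:} The orders deliver to the batch the net amounts
$\varphi^{\cc O}=\sum_{\varphi\in\cc O}\varphi$. Sending $x_c\ge0$ units to each AMM
$c$ changes the batch's balance of token $i$ by
\[
 F^{\cc C}_i(x)=\sum_{\out(c)=i}f_c(x_c)-\sum_{\inn(c)=i}x_c.
\]
For $p\in\PP_n$, we set $r_c=p_{\inn(c)}/p_{\out(c)}$ and
$h^{\cc C,p}=(h_c(r_c))_{c\in\cc C}$.

\begin{Theorem}[Fundamental theorem of Walraswap {\cite[Theorem 6.4]{Walraswap}}]
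\label{thm:main}
Suppose that the finite set $\cc O$ of admissible trade orders and the finite set
$\cc C$ of external AMMs connect indices. Then some $p\in\PP_n$ has the following
properties.

(a) For every $i\in I_n$,
\[
 \varphi^{\cc O}_i(p)+F^{\cc C}_i(h^{\cc C,p})=\sum_{\inn(c)=i}s_c(r_c),
\]
and all the terms on the right are nonnegative.

(b) The term $s_c(r_c)$ is positive exactly when $r_c<f_c'(0)$.
\end{Theorem}

\begin{proof}
Let $\Psi$ be the sum of the value functions of the orders and the value functions
$\psi^c$ of Proposition \ref{prop:amm}. By Lemma \ref{lem:zero}, $\Psi(p)=0$ for some
$p\in\Delta$.

Suppose that $p$ has a zero coordinate. It also has a positive one, so strong
connectivity provides an edge $i\to j$ with $p_i=0<p_j$. Every summand of $\Psi_i(p)$
is nonpositive by \eqref{eq:free}, and the summand responsible for the edge is
negative. This contradicts $\Psi_i(p)=0$. Hence $p\in\PP_n$.

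Write $x_c=h_c(r_c)$. Dividing the equation $\Psi_i(p)=0$ by $p_i$, we get
\[
 \varphi^{\cc O}_i(p)+\sum_{\out(c)=i}f_c(x_c)=\sum_{\inn(c)=i}\frac{f_c(x_c)}{r_c}.
\]
Subtracting $\sum_{\inn(c)=i}x_c$ from both sides gives the identity in (a). The
assertions about signs in (a) and (b) are \eqref{eq:surplus}.
\end{proof}

\begin{Remark}\label{rem:optimal}
For any $p\in\PP_n$ we have
$p\cdot F^{\cc C}(x)=\sum_c p_{\out(c)}\bigl(f_c(x_c)-r_cx_c\bigr)$. By (H2),
$h^{\cc C,p}$ is the unique choice of swaps that maximizes the value of the surplus
at the prices $p$. This recovers \cite[Remark 6.5]{Walraswap}.
\end{Remark}

\begin{Remark}\label{rem:comparison}
Several ingredients come from \cite{Walraswap}: the extension of values to the
boundary, the use of connectivity to exclude zero prices, the virtual agent whose
value function is $\psi^c$, and the final accounting. The virtual agent is in turn
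related to the strict-surplus trading rules of \cite[Appendix C]{Augmenting}. The
present proof dispenses with Brouwer's theorem and the self-map of the simplex. It
also dispenses with the classification of pairwise supply functions and its
consequences \cite[Propositions 2.4 and 3.6]{Walraswap}, and with the analysis of a
second virtual agent in \cite[Proposition 5.4]{Walraswap}.
\end{Remark}

\appendix

\section{AMM functions without differentiability}\label{app:nonsmooth}

To accommodate pools with gaps in their liquidity, \cite[Appendix A]{Walraswap}
extends the fundamental theorem to the following class.

\begin{Definition}\label{def:general}
A \emph{general AMM function} is a bounded, nondecreasing, concave map
$f:\R_{\ge0}\to\R_{\ge0}$ with $f(0)=0$, $f\not\equiv0$ and finite right derivative
$\partial_+f(0)$, which is strictly concave on $\{x:f(x)<M\}$, where $M=\sup f$. Its
input at $r>0$ is
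\[
 h(r)=\min\{x\ge0:\ \partial_+f(x)\le r\}.
\]
\end{Definition}

From now on, read $f'(0)$ as $\partial_+f(0)$. Concavity makes $f$ continuous on
$\R_{>0}$ and gives $0\le f(x)\le f'(0)x$. Thus $f$ is continuous at $0$ as well, and
$f'(0)>0$.

\begin{Lemma}\label{lem:general}
The input of a general AMM function is well defined and satisfies (H1) and (H2).
\end{Lemma}

\begin{proof}
The continuous function $f(x)-rx$ is zero at $0$ and negative for $x>M/r$, so it has
a maximizer $z\in[0,M/r]$. If there were two maximizers $x<y$, concavity would make
$f$ affine with slope $r>0$ on $[x,y]$. Then $f<M$ on $[x,y)$, contrary to strict
concavity. So $z$ is the only maximizer.

Maximality gives $\partial_+f(z)\le r$, while for $0\le x<z$ we have
\[
 \partial_+f(x)\ge\frac{f(z)-f(x)}{z-x}>r.
\]
Hence $h(r)$ exists and equals $z$, which is (H2). The definition of $h$ shows that
it is nonincreasing and that $h(r)=0$ if and only if $r\ge f'(0)$.

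Finally, let $r_m\to r>0$. The sequence $h(r_m)\le M/r_m$ is bounded, and
\[
 f(h(r_m))-r_mh(r_m)\ge f(x)-r_mx\qquad\text{for all } x\ge0.
\]
Each of its limit points therefore maximizes $f(x)-rx$ and equals $h(r)$. So $h$ is
continuous.
\end{proof}

The proofs of \eqref{eq:surplus}, Proposition \ref{prop:amm} and Theorem
\ref{thm:main} use only (H1), (H2), and the facts that $f$ is continuous, bounded and
nondecreasing with $f(0)=0<f'(0)$. Consequently, Theorem \ref{thm:main} and Remark
\ref{rem:optimal} hold for general AMM functions, with the same proofs.

\end{document}
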